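# Approximating max-min linear programs with small recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a max-min LP the task is to maximise $\min_k c_kx$ subject to $Ax\le\mathbf 1$ and $x\ge \mathbf 0$, with nonnegative coefficients. If each constraint has at most $\Delta_I$ variables and each objective at most $\Delta_K$, the approximation threshold of local algorithms is known to be $\Delta_I(1-1/\Delta_K)$. We study instances with $n$ variables whose rows are inserted and deleted over time, and ask how many variables must change per update. We assume bounded degrees and nonzero coefficients in a fixed positive range. For every fixed ratio strictly between $1$ and the local threshold, we show that the optimal amortised number of changes is $2^{\Theta(\log^* n)}$. The lower bound holds for centralised algorithms that know all updates in advance, even on forests with 0/1 coefficients. The upper bound is deterministic and online. It rests on a new analysis of the classical relaxation method, which keeps any feasible bounded-degree system with bounded coefficients over $[0,1]^n$ satisfied up to a fixed additive error, in amortised time $2^{O(\log^* n)}$ per update. The lower bound also shows that dynamic forests cannot be oriented with constant out-degree and a constant amortised number of edge flips.

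## 1. Introduction

We study how much a near-optimal solution of a sparse linear program has to move when the program changes. The update sequences are worst-case, and costs are amortised.

### 1.1. Local algorithms and recourse

In a local algorithm, each output depends only on the input within a constant distance. In a bounded-degree network, one change of the input therefore changes only $O(1)$ outputs. The number of changed outputs is called the *recourse*.

Floréen, Kaski, Musto and Suomela [12] showed that max-min LPs have no local approximation scheme. One might hope to keep constant recourse while giving up locality. A central planner can read the whole network, remember its history, and perhaps even know its future. We determine what such a planner can gain.

### 1.2. Max-min linear programs

There are $n$ *agents* $v\in V$, together with *resources* $i\in I$ and *parties* $k\in K$. The problem is to

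$$
\text{maximise }\ \omega=\min_{k\in K}\sum_v c_{kv}x_v\quad\text{subject to}\quad \sum_v a_{iv}x_v\le 1\ \ (i\in I),\qquad x\ge \mathbf 0. \tag{1}
$$

Let $A=(a_{iv})$ and $C=(c_{kv})$, and let $\omega^*$ be the optimum. Each row of $A$ has between $1$ and $\Delta_I$ nonzero entries, and each row of $C$ has between $1$ and $\Delta_K$. Each agent occurs in a bounded number of rows, and an agent that occurs in a party also occurs in a resource. The nonzero coefficients lie in a fixed positive range, which we scale to $[1,\Gamma]$.

A feasible $x$ is an *$\alpha$-approximation* if every party receives at least $\omega^*/\alpha$. Unless stated otherwise, the constants in asymptotic notation may depend on the degree bounds, on $\Gamma$ and on the accuracy.

### 1.3. Dynamic setting

The set of agents is fixed, and some agents may be unused. An *update* inserts or deletes one row, subject to the assumptions above. After each update, the algorithm must output an $\alpha$-approximation of the current instance.

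The algorithm has *amortised recourse* $R(n)$ if, for every initial instance and every sequence of $U\ge n$ updates, it changes the value of a variable at most $R(n)\,U$ times in total. As usual, $\log^* n$ is the number of applications of $\log_2$ needed to bring $n$ down to at most $1$.

### 1.4. Contributions

Let $\Delta_I,\Delta_K\ge2$ and $\alpha_0=\Delta_I(1-1/\Delta_K)$. Local algorithms achieve every ratio above $\alpha_0$ [11], and no other [10]. We obtain the following picture.

| Fixed approximation ratio | Optimal amortised recourse |
|---|---|
| $\alpha>\alpha_0$ | $O(1)$, by the local algorithm of [11] |
| $1<\alpha<\alpha_0$ | $2^{\Theta(\log^* n)}$, by Theorems 1 and 4 |

Section 4 proves the lower bound $\Omega(2^{\log^* n})$. Thus the threshold for local algorithms is also the threshold for constant recourse, whatever the model of computation.

Section 5 proves the upper bound $2^{O(\log^* n)}$. Its main step, Theorem 3, applies to sparse linear inequalities with coefficients of either sign.

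We do not determine the constant in the exponent, nor whether constant recourse is possible at $\alpha=\alpha_0$ when $\alpha_0>1$.

## 2. Applications

In the sensor networks of [12], the variables are data rates on wireless links, the resources are batteries, and the parties are monitored areas. Recourse counts the links that must be reconfigured as devices and monitoring tasks come and go. By our results, a bounded-degree network can be kept within any fixed factor of its optimum with almost constant amortised reconfiguration.

A second application is *dynamic edge orientation* [7]. Edges of a sparse graph are inserted and deleted, and we must keep all out-degrees small while flipping few edges. Here vertices are resources, edges are parties, and an agent is an end of an edge. Corollary 2 shows that any constant bound on the out-degree forces $\Omega(2^{\log^* n})$ amortised flips, already on forests of bounded degree. Corollary 7 gives the upper bound $2^{O(\log^* n)}$ for graphs of bounded degree. Our upper bound does not cover unbounded degrees.

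## 3. Related work

The first bounds for local algorithms for (1) are from [12], and the threshold $\alpha_0$ was established in [10, 11]. Those lower bounds use graphs of large girth, in which every small neighbourhood is a tree. Ours uses graphs in which every time slice is a forest. Recent distributed algorithms for mixed packing and covering, such as [3], concern the round complexity of static instances.

Brodal and Fagerberg [7] orient graphs of constant arboricity with constant out-degree and $O(\log n)$ amortised flips. Kowalik [15] obtains logarithmic out-degree with $O(1)$ amortised flips, and He, Tang and Zeh [13] interpolate between these bounds. Whether both quantities can be constant is a question that goes back to [7]. We know of no earlier answer.

Bhattacharya, Buchbinder, Levin and Saranurak [4] maintain approximate solutions of packing and covering constraints with movement competitive against the best offline sequence. Our bounds are absolute: they say how much movement is needed at all. Bhattacharya, Kiss and Saranurak [5] study update times for packing and covering LPs without degree bounds.

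The relaxation method is due to Agmon [1] and to Motzkin and Schoenberg [16]. Its usual analysis tracks the distance to a feasible point. That alone does not suffice here, because one update can move every exactly feasible point in $\Omega(n)$ coordinates.

Both of our recursions borrow from work on the interior point problem in differential privacy. Replacing a position in an ordered domain by a scale, or by a depth along a heavy path, appears in [2, 8, 14]. The device of placing two points at each depth, which halves the distance between distribution functions, comes from the lower bound of Cohen, Lyu, Nelson, Sarlós and Stemmer [9]. We combine this device with graph covers in Section 4. In Section 5 we need a version of the recursion that approximately preserves linear relations. There we also use a standard energy-increment argument, as in the regularity lemma for words [6].

## 4. Inapproximability

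**Theorem 1.** *Let $\Delta_I,\Delta_K\ge2$ and $1\le\alpha<\Delta_I(1-1/\Delta_K)$. Maintaining an $\alpha$-approximation of (1) requires amortised recourse $\Omega(2^{\log^* n})$. This holds even if the updates are known in advance, all coefficients are 0 or 1, each agent occurs in at most one resource and at most one party, and every instance is a forest.*

The proof gives an explicit update sequence on which every valid sequence of outputs has this recourse.

### 4.1. Proof outline

Let $G$ be a bipartite graph on $I\cup K$ in which all resources have degree $\Delta_I$ and all parties have degree $\Delta_K$. Its edges are the agents. A *schedule* on $G$ consists of

- times $1,\dots,T$;
- a *lifetime* $[s_k,e_k]$ for each party $k$;
- a probability distribution $p_z$ on the times for each node $z\in I\cup K$, such that $p_k$ is supported in $[s_k,e_k]$ for each party $k$.

Let $G_t$ be the subgraph induced by all resources and the parties alive at time $t$. We require every $G_t$ to be a forest.

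The *discrepancy* of the schedule is the maximum of $|p_i([1,t])-p_k([1,t])|$ over all times $t$ and all edges $\{i,k\}$.

Each node will inspect the solution at a random time drawn from its own distribution. Counting shows that resources and parties must see different values on average. If the discrepancy is small, this forces the variables to change many times. We construct schedules of discrepancy at most $2^{-j}$ whose size is a tower of height $j+O(1)$.

### 4.2. Construction of the schedules

Start with the complete bipartite graph with $\Delta_K$ resources and $\Delta_I$ parties. Give each party its own single time as its lifetime, and choose the $p_i$ arbitrarily. This is a schedule of discrepancy at most $1$.

Given a schedule on $G$ with edge set $V$, we construct one on a covering graph $G'$. The nodes of $G'$ are the pairs $(z,y)$ with $z\in I\cup K$ and $y\in\{0,1\}^V$. For each edge $v=\{i,k\}$ and each $y$, join $(k,y)$ to $(i,y^v)$, where $y^v$ is $y$ with coordinate $v$ flipped. Degrees are preserved.

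Let $V_t$ be the set of edges whose party $k$ has $e_k<t$, and let $y|_t$ be the restriction of $y$ to $V_t$. The pairs $(t,y|_t)$, for $1\le t\le T$, form a rooted tree in which $(t,y|_t)$ is the parent of $(t+1,y|_{t+1})$. Traverse this tree depth-first. The new times are the events of entering and leaving its nodes, in order.

The party $(k,y)$ is alive from the entry to the exit of $(s_k,y|_{s_k})$. To sample from $p_{(z,y)}$, draw $t$ from $p_z$ and choose the entry or the exit of $(t,y|_t)$ with equal probability. For a party, this time lies in its lifetime.

*The discrepancy is at least halved.* Consider the edge from $(k,y)$ to $(i,y^v)$. For $t\le e_k$ we have $y|_t=y^v|_t$, so $p_{(k,y)}=p_{(k,y^v)}$. Both distributions are therefore supported on the entries and exits of the single tree path determined by $y^v$. The entries occur in increasing order of $t$, followed by the exits in decreasing order. For $z\in\{i,k\}$, the new distribution function equals $p_z([1,t])/2$ among the entries and $1-p_z([1,t])/2$ among the exits, with the same $t$ for both choices of $z$.

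### 4.3. The structure of the time slices

We show that every time slice of $G'$ is a forest. Fix a new time, and choose $y^*\in\{0,1\}^V$ that extends the tree node being entered or left. Every party $(k,y)$ that is alive satisfies $y|_{s_k}=y^*|_{s_k}$.

Suppose that the slice contains a cycle. Let $e$ be the minimum of $e_k$ over the parties $(k,y)$ on the cycle. Call a node $(z,y)$ *settled* if $y$ agrees with $y^*$ on $V_{e+1}$.

Every cycle edge with an unsettled end projects to an edge of $G_e$. Indeed, if its party end $(k,y)$ is unsettled, then $s_k\le e\le e_k$. If its party end is settled, then the edge flips a coordinate in $V_{e+1}$, and hence $e_k=e$.

Some cycle edge flips a coordinate in $V_{e+1}$, so the cycle has an unsettled node. If all its nodes are unsettled, it projects to a closed non-backtracking walk in the forest $G_e$, which is impossible.

Otherwise, take a stretch of the cycle whose ends are settled and whose interior is nonempty and unsettled. The two ends may coincide. The stretch projects to a non-backtracking walk in $G_e$, hence to a path. The first edge $v$ of this path lies in $V_{e+1}$ and is used exactly once. The two ends therefore differ in coordinate $v$, although both are settled. This is a contradiction.

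### 4.4. A feasible solution at each time

Regard $G_t$ as an instance of (1) with unit coefficients. An agent whose party is absent stays in its resource row.

Root each tree of $G_t$ at a resource. Set $x_v=1$ on the edges from each party to its $\Delta_K-1$ children, and $x_v=0$ elsewhere. A resource has at most one parent, so this solution is feasible. It gives $\Delta_K-1$ to every party that is alive.

### 4.5. The recourse of an arbitrary algorithm

Apply the construction $j$ times. The resulting schedule has discrepancy at most $2^{-j}$. Its number of agents $n_j$ satisfies $n_{j+1}=n_j2^{n_j}$. Hence $2n_{j+1}\le 2^{2n_j}$ and $\log^* n_j\le j+O(1)$.

Start with all resources and no parties, pass through $G_1,\dots,G_T$, and then delete the remaining parties. Between consecutive times, perform deletions before insertions, so that every intermediate instance is a forest. This pass takes $2|K|\le n_j$ updates.

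Let $x(t)$ be the output for $G_t$, and let $M_v=\sum_t|x_v(t+1)-x_v(t)|$. Since $0\le x_v\le1$, the variable $x_v$ changes at least $M_v$ times. By feasibility and Section 4.4,

$$
\sum_{v\ni i}\mathbb E_{t\sim p_i}\,x_v(t)\le1,\qquad \sum_{v\ni k}\mathbb E_{t\sim p_k}\,x_v(t)\ge\frac{\Delta_K-1}{\alpha}.
$$

For $v=\{i,k\}$, summation by parts gives

$$
\mathbb E_{t\sim p_k}\,x_v(t)-\mathbb E_{t\sim p_i}\,x_v(t)\le2^{-j}M_v .
$$

Sum over all agents, using $|I|=n_j/\Delta_I$ and $|K|=n_j/\Delta_K$:

$$
\sum_vM_v\ \ge\ 2^j\,n_j\left(\frac{1-1/\Delta_K}{\alpha}-\frac1{\Delta_I}\right). \tag{2}
$$

The last factor is a positive constant. Given $n$, choose the largest $j$ with $n_j\le n$, leave the other agents unused, and repeat the pass until there have been at least $n$ updates. As $j\ge\log^*n-O(1)$, Theorem 1 follows. ∎

**Corollary 2.** *Fix $d\ge1$. Maintaining an orientation with out-degree at most $d$ in an $n$-vertex forest, under edge insertions and deletions, requires $\Omega(2^{\log^* n})$ amortised flips. This holds even if the updates are known in advance and the maximum degree is at most $2d+1$.*

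*Proof.* Take $\Delta_I=2d+1$ and $\Delta_K=2$, and view the parties as edges between resources. Set $x_v=1/d$ at the tail of each edge that is present, and $x_v=0$ elsewhere. This is feasible and gives $1/d$ to every party that is alive. Hence (2) holds with $\alpha=d<\Delta_I/2$. A flip or an update contributes at most $2/d$ to its left side. ∎

## 5. Approximability

A *$\Delta$-sparse system* on $n$ variables is a set of nonzero rows $g_rx\le b_r$ with $|g_{rv}|\le1$ and with at most $\Delta$ nonzero entries in each row and each column. It always includes the *box rows* $x_v\le1$ and $-x_v\le0$. An update inserts or deletes one of the other rows.

**Theorem 3.** *Fix $\Delta$ and $0<\varepsilon\le1/2$, and let a $\Delta$-sparse system undergo $U$ updates. Call the relaxation method of Section 5.1 on any subsequence of the resulting systems, all members of which are feasible. Each call ends with $g_rx\le b_r+\varepsilon$ for every current row, and the total number of steps is at most $(n+U)\,2^{O(\log^* n)}$.*

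A step changes at most $\Delta$ variables and takes $O(1)$ arithmetic operations. If the system stays feasible, the theorem therefore bounds the update time as well as the recourse. No relation between the feasible points at different times is assumed.

**Theorem 4.** *Under the assumptions of Section 1.2, for every fixed $\alpha>1$, a deterministic online algorithm maintains an $\alpha$-approximation of (1) with amortised recourse $2^{O(\log^* n)}$.*

Theorem 4 bounds only the recourse. Its algorithm also tests the feasibility of a constant number of LPs after each update.

### 5.1. Algorithm

Let $\eta=\varepsilon/\Delta$. Initially $x=\mathbf 0$, and each call continues from the vector left by the previous one. A call repeats the following *step* for as long as possible.

> Choose a row with $g_rx>b_r+\varepsilon$, taking a box row if one qualifies, and replace $x$ by $x'=x-\eta g_r$.

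The priority of the box rows keeps every variable in $[-1,2]$. The lists of qualifying rows can be maintained in constant time per step and per update.

For any vector $z$, expanding the square and using $\eta\|g_r\|_2^2\le\varepsilon$ gives

$$
\|x'-z\|_2^2\ \le\ \|x-z\|_2^2-2\eta\,(b_r-g_rz+\varepsilon/2). \tag{3}
$$

If $z$ is feasible, (3) shows that one call takes $O(n)$ steps.

The amortised analysis has the following plan. Since the variables stay bounded, the rows used in any long run of steps nearly cancel. If all those rows were present at the same time, they would certify infeasibility. We redistribute the steps in time, keeping each row within its lifetime, so that the rows nearly cancel at each time separately.

### 5.2. Moving mass in time

A *measure* is a nonnegative vector $\nu$ indexed by the times $0,\dots,N-1$. We write $\nu(J)$ for the mass of a set $J$, $\|\cdot\|$ for the $\ell_1$ norm, $\wedge$ for the pointwise minimum, and $u_+=\max\{u,0\}$. The *hull* of a measure is the smallest interval containing its support. We write $\sigma\preceq\nu$ if $\sigma(J)\le\nu(J)+1$ for every interval $J$.

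Two measures can be close on every interval and yet have disjoint supports. The next lemma turns closeness on intervals into pointwise overlap.

**Lemma 5.** *Let $0<\delta<1$. There are a number $\Lambda$ with $4\le\Lambda\le4(140/\delta)^{\log^*N}$ and a map $\rho$ from measures to measures with the following properties.*

*(a) The measure $\rho\nu$ is supported in the hull of $\nu$, and $\|\rho\nu\|\le\|\nu\|$.*

*(b) For every time $t$, we have $\rho\nu(t)\ge\nu(t)-\Lambda$.*

*(c) If $\sigma$ is supported in an interval $J$, and $\sigma\preceq\nu$ and $\sigma\preceq\nu'$, then*

$$
(\rho\nu\wedge\rho\nu')(J)\ \ge\ \|\sigma\|-\delta\nu(J)-\delta\nu'(J)-\Lambda .
$$

*Proof.* For $N\le4$, take the identity and $\Lambda=4$. By (a), a map for $N$ times also works for fewer times. Given $\rho$ and $\Lambda$ for $D+1$ times, we construct $\rho^+$ and $\Lambda^+$ for $2^D$ times, where

$$
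H=3+14\Lambda/\delta,\qquad \Lambda^+=9H\le140\Lambda/\delta .
$$

The numbers of times $4,8,128,\dots$ reach $N$ within $\log^*N$ such steps.

A *block* is a dyadic interval. The blocks form a binary tree with depths $0,\dots,D$. Each block $B$ other than the root is the left or right *half* of its parent, and we denote its sibling by $B^\circ$. The *anchor* of a right half is its first time, and the anchor of a left half is its last time.

**From times to blocks.** Let $q:(0,\|\nu\|)\to\{0,\dots,2^D-1\}$ be nondecreasing, with $q^{-1}(t)$ of length $\nu(t)$. Give each point $u\in(H,\|\nu\|-H)$ the *window* $[q(u-H),q(u+H)]$. If the window is a single time, assign $u$ to that time. Otherwise take the smallest block containing the window, and assign $u$ to the half that contains $q(u)$.

Let $\lambda(t)$ and $\mu(B)$ be the total lengths assigned to a time $t$ and to a block $B$. Altogether they sum to $(\|\nu\|-2H)_+$. The root receives nothing, and

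$$
\lambda(t)=(\nu(t)-2H)_+,\qquad
\mu(B)=\bigl(\min\{\nu(B),2H\}+\min\{\nu(B^\circ),H\}-2H\bigr)_+ . \tag{4}
$$

For the second formula, measure the position of a point in $q^{-1}(B)$ from the side adjacent to $B^\circ$. The point is assigned to $B$ when this position is above $(H-\nu(B^\circ))_+$ and below $\min\{H,\nu(B)-H\}$.

The anchor of $B$ lies in the window of every point assigned to $B$. So it lies in the hull of $\nu$ if $\mu(B)>0$. Also, for every interval $J$,

$$
\sum_{B\text{ with anchor in }J}\mu(B)\ \le\ \nu(J)+2H. \tag{5}
$$

**From blocks back to times.** Call $B$ *heavy* if $\nu(B)>H-1$. By (4), $\mu(B)>0$ implies $\nu(B)>H$. Link each heavy block to its leftmost heavy half, if it has a heavy half. This partitions the heavy blocks into descending *left chains*.

For a left chain $Q$, define a measure $\mu_Q$ on the depths by placing $\mu(B)$ at the depth of each right half $B\in Q$. By (a), $\rho\mu_Q$ is supported on the depths of blocks in $Q$. For each $B\in Q$, move the mass of $\rho\mu_Q$ at the depth of $B$ to the time $\min B$.

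Treat the left halves in the mirror-image way, using right chains and the times $\max B$. Let $\rho^+\nu$ be the sum of $\lambda$ and all the moved masses.

No mass is created. Along a left chain, $\min B$ is monotone, so each moved mass lands between two anchors in the hull of $\nu$. The same holds for right chains. This proves (a), and (b) follows from $\rho^+\nu\ge\lambda$.

It remains to prove (c). We write $\mu'$ and $\mu^\sigma$ for (4) applied to $\nu'$ and $\sigma$.

**Forks.** A *fork* is a block with two heavy halves. Let $F$ be the number of forks of $\nu$ whose halves both meet $J$, and define $F'$ likewise for $\nu'$.

Order these $F$ forks by their midpoints. Two consecutive ones are nested, since otherwise their lowest common ancestor would be another such fork between them. The larger of the two has a half $B$ with $\nu(B)>2H-2$, and then $\mu(B)>H-3$ by (4). Pairing off consecutive forks gives $\lfloor F/2\rfloor$ distinct such halves, all with anchors in $J$.

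Let $S$ be the total $\mu$-mass of the blocks that have their anchor in $J$ and are not halves of forks. By (5) and the choice of $H$,

$$
\delta S\ \le\ \delta\nu(J)+3H-7\Lambda F. \tag{6}
$$

The analogous quantity $S'$ for $\nu'$ satisfies the analogous bound.

**Groups.** Consider the blocks $B$ that are heavy for both $\nu$ and $\nu'$ and have $\min B\in J$. They include every right half with $\mu^\sigma(B)>0$. Put two such blocks in the same *group* if they share a left chain of $\nu$ and also a left chain of $\nu'$. Each group is a descending path $B_0\supset B_1\supset\dots\supset B_m$ in the tree.

There are at most $F+F'+2$ groups. To see this, note that $B_0$ is the root or a right half, so at most one group has $\min B_0=\min J$. For any other group, both halves of the parent $P$ of $B_0$ meet $J$, and $P$ determines the group. If $\min P\in J$, then $P$ is not linked to $B_0$ for one of $\nu,\nu'$, so it is a fork of that measure. The parents with $\min P<\min J$ all contain $\min J$ in their left half. Each of them, except the smallest, contains another one in that half and is therefore a fork of $\nu$.

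**Domination within a group.** Let $\theta$ be any of $\nu,\nu',\sigma$, and let $\mu^\theta$ be given by (4). If $j\ge1$ and $B_j$ is a right half, then its sibling is heavy for neither $\nu$ nor $\nu'$. Hence $\theta(B_j^\circ)\le H$, and (4) becomes

$$
\mu^\theta(B_j)=(\theta(B_{j-1})-2H)_+-(\theta(B_j)-2H)_+ .
$$

Fix $0\le h<l\le m$. For $h\le j\le l$ put

$$
X_j=\theta\bigl([\min B_h,\min B_j)\bigr),\qquad Z_j=\theta\bigl([\min B_h,\max B_j]\bigr)-2H .
$$

We claim that

$$
\sum_{\substack{h<j\le l\\ B_j\text{ a right half}}}\mu^\theta(B_j)=\max_{h\le j\le l}\min\{X_j,(Z_j)_+\}. \tag{7}
$$

Indeed, $Z_j-X_j=\theta(B_j)-2H$. Passing to a right half can only raise $X$ and leaves $Z$ unchanged. Passing to a left half can only lower $Z$ and leaves $X$ unchanged. If $Z_h<0$, both sides of (7) are zero. If $Z_l\ge X_l$, both equal $X_l$. Otherwise both equal $\max\{X_{j-1},Z_j\}$, where $j$ is the first index with $Z_j<X_j$.

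Both $X_j$ and $Z_j+2H$ are masses of intervals. So the right side of (7) for $\sigma$ exceeds that for $\nu$, or for $\nu'$, by at most $1$.

Let $Q$ and $Q'$ be the two chains containing the group, and let $\tilde J$ be the interval of depths of $B_1,\dots,B_m$. Let $\tilde\sigma$ place $\mu^\sigma(B_j)$ at the depth of each right half $B_j$ with $j\ge1$. We have shown that $\tilde\sigma\preceq\mu_Q$ and $\tilde\sigma\preceq\mu'_{Q'}$. By (c) for $\rho$,

$$
(\rho\mu_Q\wedge\rho\mu'_{Q'})(\tilde J)\ \ge\ \|\tilde\sigma\|-\delta\mu_Q(\tilde J)-\delta\mu'_{Q'}(\tilde J)-\Lambda .
$$

If $B_0$ is a right half, then (4) and (b) give a further overlap of at least $\mu^\sigma(B_0)-2-\Lambda$ at its depth. Apart from the terms with $\delta$, a group thus loses at most $2\Lambda+2\le3\Lambda$.

**Summing up.** Distinct groups contain distinct blocks. Their overlaps are moved to the same times in $J$ for $\nu$ and for $\nu'$. The mirror-image argument covers the left halves.

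The blocks that contribute to the terms with $\delta$ have their anchors in $J$ and are not halves of forks. These terms therefore total at most $\delta S+\delta S'$.

Finally, each time $t$ with $\sigma(t)>2H$ loses at most $1$ in the $\lambda$-parts. There are at most $F+1$ such times, because the lowest common ancestors of consecutive ones are distinct forks. By (6),

$$
\begin{aligned}
(\rho^+\nu\wedge\rho^+\nu')(J)&\ge\|\sigma\|-2H-(F+1)-6\Lambda(F+F'+2)-\delta S-\delta S'\\
&\ge\|\sigma\|-\delta\nu(J)-\delta\nu'(J)-(8H+12\Lambda+1).
\end{aligned}
$$

Since $12\Lambda+1\le H$, this proves (c). ∎

### 5.3. Preserving cancellation

A *phase* consists of at most $n$ consecutive systems in the update sequence. Fix a phase with $N\ge1$ steps, and number its steps $0,\dots,N-1$. These are now the times. By Section 5.1, $N=O(n^2)$.

A reinserted row counts as a new row, and the phase involves $O(n)$ rows. Let $\nu_r$ be the indicator measure of the steps that use row $r$. Since $x_v\in[-1,2]$,

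$$
\Bigl|\sum_r g_{rv}\,\nu_r(J)\Bigr|\le3/\eta\qquad\text{for every variable $v$ and every interval $J$.} \tag{8}
$$

**Lemma 6.** *For every fixed $0<\delta<1$ there are measures $w_r$, each supported in the hull of $\nu_r$ and satisfying $\|w_r\|\le\|\nu_r\|$, such that*

$$
\sum_r\bigl(\|\nu_r\|-\|w_r\|\bigr)+\sum_v\Bigl\|\sum_rg_{rv}w_r\Bigr\|\ \le\ \kappa\delta N+n\,2^{O(\log^*n)} .
$$

*Here $\kappa$ depends only on $\Delta$.*

*Proof.* Take $\rho$ and $\Lambda$ from Lemma 5, and put

$$
W=\lceil\delta^{-2}\rceil,\qquad L=\bigl\lceil\delta^{-1}\max\{2e^{1/\delta}\Lambda,\ 3/\eta\}\bigr\rceil .
$$

Then $L^W=2^{O(\log^*n)}$. We average $\rho$ over many scales:

$$
\rho_s\nu=s\,\rho(\nu/s),\qquad
\rho^{(j)}\nu=\delta\int_0^{1/\delta}\rho_{2L^je^u}\,\nu\ du,\qquad
w_r=\frac1W\sum_{j=0}^{W-1}\rho^{(j)}\nu_r .
$$

The integral exists because the map constructed in Lemma 5 is piecewise linear. Each scale $s$ used in $\rho^{(j)}$ satisfies

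$$
s\ge2L^j\qquad\text{and}\qquad s\Lambda\le\delta L^{j+1}. \tag{9}
$$

Property (a) gives the support and the upper bound on the mass of $w_r$. Property (c), with all three measures equal, gives $\|w_r\|\ge(1-2\delta)\|\nu_r\|-L^W$. This bounds the first sum in the lemma.

**Runs.** Fix a variable $v$. In the rest of the proof, $r$ ranges over the rows containing $v$. Let $N_v$ be the number of steps that use these rows, so that $\sum_vN_v\le\Delta N$.

The updates involving $v$ divide these steps into *periods*, each of which uses at most $\Delta$ rows. Over all variables there are $O(n)$ periods. From the end of each period, set aside fewer than $L^W$ steps so that the number remaining is divisible by $L^W$. Let $R_v$ be the number set aside for $v$. Then $\sum_vR_v=O(nL^W)$.

For $0\le j\le W$, cut the remainder of each period into *$j$-runs* of $L^j$ consecutive steps. For a run $X$, let $f_r(X)$ be the fraction of its steps that use $r$. For a $j$-run $Y$ with $j<W$, let $\hat Y$ be the $(j+1)$-run containing it. Define, with sums over all $j$-runs $Y$,

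$$
d_j=\sum_Y|Y|\sum_r|f_r(Y)-f_r(\hat Y)|,\qquad E_j=\sum_Y|Y|\sum_rf_r(Y)^2 .
$$

We have $0\le E_j\le N_v$ and

$$
E_j-E_{j+1}=\sum_Y|Y|\sum_r\bigl(f_r(Y)-f_r(\hat Y)\bigr)^2 .
$$

The Cauchy–Schwarz inequality gives $d_j^2\le\Delta N_v(E_j-E_{j+1})$. A second application gives

$$
\frac1W\sum_{j=0}^{W-1}d_j\ \le\ \delta\sqrt\Delta\,N_v . \tag{10}
$$

**Replacing a row by its frequency.** Fix $j<W$ and a scale $s$ used in $\rho^{(j)}$. For a $(j+1)$-run $X$ and a row $r$ with $f_r(X)>0$, put

$$
\sigma=\sum_{j\text{-runs }Y\subseteq X}\min\{f_r(Y),f_r(X)\}\,\mathbf 1_Y .
$$

Then $\sigma\le f_r(X)\mathbf 1_X$. An interval cuts at most two $j$-runs, so (9) gives $\sigma/s\preceq\nu_r/s$. Apply (c), with $J$ the hull of $\mathbf 1_X$, and use $\nu_r(J)=f_r(X)|X|$. We obtain

$$
\bigl(\rho_s\nu_r\wedge\rho_s(f_r(X)\mathbf 1_X)\bigr)(J)\ \ge\ \|\sigma\|-2\delta f_r(X)|X|-\delta|X| .
$$

The hulls of different $(j+1)$-runs are disjoint. Over all $X$ and $r$, the masses $\|\sigma\|$ sum to at least $N_v-R_v-d_j$. Using (a) and the identity $\|\xi-\zeta\|=\|\xi\|+\|\zeta\|-2\|\xi\wedge\zeta\|$, we get

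$$
\sum_r\Bigl\|\rho_s\nu_r-\sum_X\rho_s\bigl(f_r(X)\mathbf 1_X\bigr)\Bigr\|\ \le\ 2R_v+2d_j+2(\Delta+2)\delta N_v . \tag{11}
$$

By averaging, (11) also holds with $\rho^{(j)}$ in place of $\rho_s$.

**Taking the frequencies outside.** For $0<f\le1$ we have $\rho_s(f\mathbf 1_X)=f\rho_{s/f}\mathbf 1_X$. Dividing $s$ by $f$ shifts the range of integration by $\ln(1/f)$. Hence

$$
\bigl\|\rho^{(j)}(f\mathbf 1_X)-f\rho^{(j)}\mathbf 1_X\bigr\|\ \le\ 2\delta f\ln(1/f)\,|X|\ \le\ \delta|X| . \tag{12}
$$

After this replacement, all rows in $X$ use multiples of the same measure $\rho^{(j)}\mathbf 1_X$. By (8),

$$
\Bigl\|\sum_rg_{rv}f_r(X)\,\rho^{(j)}\mathbf 1_X\Bigr\|\ \le\ 3/\eta\ \le\ \delta|X| . \tag{13}
$$

Combine (11), (12) and (13), using $|g_{rv}|\le1$, and average over $j$ with (10). This gives

$$
\Bigl\|\sum_rg_{rv}w_r\Bigr\|\ \le\ 2R_v+(2\sqrt\Delta+3\Delta+5)\,\delta N_v .
$$

Summing over $v$ proves the lemma. ∎

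### 5.4. Number of steps

Sum (3) with $z=\mathbf 0$ over the steps of the phase:

$$
\frac{\varepsilon N}2\ \le\ \frac{2n}\eta-\sum_rb_r\|\nu_r\| . \tag{14}
$$

For each step $t$, let $z^t\in[0,1]^n$ be a feasible point of the system present at that step. If $w_r(t)>0$, then $t$ lies between two uses of $r$, so $r$ belongs to that system. Consequently,

$$
-\sum_rb_rw_r(t)\ \le\ -\sum_rw_r(t)\,g_rz^t\ \le\ \sum_v\Bigl|\sum_rg_{rv}w_r(t)\Bigr| .
$$

Sum this over $t$. Every row that is used belongs to a feasible system and so has $-b_r\le\Delta$. Lemma 6 therefore gives

$$
-\sum_rb_r\|\nu_r\|\ \le\ \Delta\kappa\delta N+n\,2^{O(\log^*n)} .
$$

Choose $\delta$ with $\Delta\kappa\delta\le\varepsilon/4$. Then (14) yields $N\le n\,2^{O(\log^*n)}$. The update sequence splits into $O(1+U/n)$ phases, and Theorem 3 follows. ∎

### 5.5. Benefit

We now prove Theorem 4. One update can change $\omega^*$ by a constant factor, so we cannot afford to switch globally between solutions for different target values. Instead we blend them, smoothing local estimates of the optimum in the spirit of [11].

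Let $\Delta$ bound all degrees, counting the box rows. If there is at least one party, then $1/(\Delta\Gamma)\le\omega^*\le\Delta\Gamma$, and some optimal solution lies in $[0,1]^n$. Fix a small constant $\beta>0$ and let $m=\lceil\Delta\Gamma/\beta\rceil$. For $j=0,\dots,m$, consider the system

$$
Ax\le\mathbf 1,\qquad Cx\ge j\beta\,\mathbf 1,\qquad x\in[0,1]^n ,
$$

which is $\Delta$-sparse once the rows of $A$ and $C$ are divided by $\Gamma$. Keep a separate copy of the relaxation method for each $j$, and call it whenever its system is feasible. Choose $\varepsilon$ so small that, after a call, the vector clipped to $[0,1]^n$ violates no unscaled row by more than $\beta$.

Obtain $x^j$ from the clipped vector of copy $j$ by setting to zero all agents of each resource whose load exceeds $1+\beta$. Then $Ax^j\le(1+\beta)\mathbf 1$ at all times. Moreover, $Cx^j\ge(j-1)\beta\,\mathbf 1$ whenever $j\le j^*=\lfloor\omega^*/\beta\rfloor$. Extend $x^j$ to real $j\in[0,m]$ by linear interpolation.

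For a party $k$, let $j_k\le m$ be the largest integer such that $c_kx^j\ge(j-1)\beta$ for all integers $0\le j\le j_k$. Thus $j_k\ge j^*$. Call two agents adjacent if they share a row, and let $d(v,k)$ be the distance from $v$ to the nearest agent of $k$. Put

$$
\ell_v=\min\Bigl\{m,\ \min_k\bigl(j_k+\beta\,d(v,k)\bigr)\Bigr\},\qquad \tilde x_v=x_v^{\ell_v}.
$$

Adjacent agents have $|\ell_u-\ell_v|\le\beta$, and each coordinate of $x^\ell$ is 1-Lipschitz in $\ell$. So if $v$ belongs to a row, the values of that row at $\tilde x$ and at $x^{\ell_v}$ differ by at most $\Delta\Gamma\beta$. An agent $v$ of a party $k$ has $j^*\le\ell_v\le j_k$. It follows that

$$
A\tilde x\le(1+\beta+\Delta\Gamma\beta)\,\mathbf 1,\qquad C\tilde x\ge(\omega^*-2\beta-\Delta\Gamma\beta)\,\mathbf 1 .
$$

The algorithm outputs $\tilde x/(1+\beta+\Delta\Gamma\beta)$. For small enough $\beta$, this is an $\alpha$-approximation.

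The output of $v$ depends only on the rows, and on the vectors of the $m+1$ copies, within distance $m/\beta+O(1)$ of $v$. Each update and each relaxation step therefore changes $O(1)$ outputs. Theorem 3 now gives Theorem 4. ∎

**Corollary 7.** *Fix $\Delta$ and $a$. Suppose that an $n$-vertex graph undergoes edge insertions and deletions, and always has maximum degree at most $\Delta$ and arboricity at most $a$. Then an orientation with out-degree at most $2a$ can be maintained deterministically with $2^{O(\log^*n)}$ amortised flips and amortised update time.*

*Proof.* Give each vertex $\Delta$ variables and a row bounding their sum by $a$. An inserted edge takes one free variable at each end, with a row requiring their sum to be at least $1$. The system is always feasible, since the graph has an orientation with out-degree at most $a$. Apply Theorem 3 with a small $\varepsilon$.

Orient a new edge out of the end with the larger value. After each call, flip the edges whose tail value has dropped below $1/2-2\varepsilon$. The new tail of such an edge has value above $1/2$.

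Each flip of an edge is preceded by a step that changed one of its variables since the edge was last oriented. So there are $O(1)$ flips per step. Every out-degree is at most $(a+(\Delta+1)\varepsilon)/(1/2-2\varepsilon)$, which is less than $2a+1$ for small enough $\varepsilon$. ∎
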